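# SOLVABILITY THRESHOLDS FOR VECTOR VARIATIONAL INEQUALITY PROBLEMS WITH FULL RANK OPERATORS ON NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine on which compact sets $K\subset\mathbb R^m$ every vector variational inequality with a continuous full rank operator $F:K\to\mathscr L(\mathbb R^m,\mathbb R^n)$ has a Pareto solution. Here $m,n\ge2$, and the ordering cone is closed, convex, pointed, and of dimension at least two. Either $K$ is convex, or $K$ contains the boundary of its convex hull and $\rho(m)<n\le m$, where $\rho$ is the Radon–Hurwitz function. For $n\ge m$ and solid cones, we estimate the infimum of the condition numbers of operators without solutions through a modulus of nonconvexity $\gamma$. For the Lorentz cone, this infimum lies between $1/\gamma-3$ and $1/\gamma$. The modulus is that of $K$ unless $n=m\notin\{2,4,8\}$, in which case the holes of $K$ are filled first. For $m=n=2$ we find the exact threshold. For square operators and a bounded, nondegenerate smooth inequality constraint, the solution mapping has the Aubin property at the solutions we obtain.

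**Keywords.** Aubin property; Condition number; Nonconvex set; Radon–Hurwitz number; Vector variational inequality.

## 1. INTRODUCTION

Consider a closed convex cone $C\subset\mathbb R^n$, sets $K(u)\subset\mathbb R^m$ depending on $u\in\mathbb R^l$, and a continuous mapping $F:\mathbb R^l\times\mathbb R^m\to\mathscr L(\mathbb R^m,\mathbb R^n)$. The parametric form of Giannessi's vector variational inequality [1] has the solution mapping
$$S(u):=\{y\in K(u)\mid F(u,y)(x-y)\notin-C\setminus\{0\}\ \text{ for all }x\in K(u)\}.\tag{1.1}$$

Xue, Liao, Li and Lu [2] studied the coderivative and the Aubin property of $S$ without assuming that $K(u)$ is convex. Their main result [2, Theorem 4.3] assumes that $K(\hat u)$ is compact, that $F(\hat u,\hat y)$ has full column rank, and that $0$ is isolated in $F(\hat u,\hat y)(K(\hat u)-\hat y)$. Thus $\hat y$ is isolated in $K(\hat u)$, which is nonconvex unless it is a singleton. The solution $\hat y$ is taken as given. This suggests a question: *on which compact sets does full rank of the operator guarantee that a solution exists?*

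For compact convex sets and pointed cones, existence follows by scalarization from the Hartman–Stampacchia theorem [3]; see also [4]. The existence theorems without convexity in [5, 6] concern weak solutions and use abstract convexity hypotheses that involve the operator. Fixed point theory on nonconvex spaces is applied to scalar problems in [7]. Without a hypothesis on the operator, convexity cannot be weakened at all. Indeed, if $p\in\operatorname{conv}K\setminus K$ and $c\in C\setminus\{0\}$, then the problem with $F(y)=c(y-p)^T$ has no solution on $K$. But this operator has rank one, and we know of no earlier work that uses the rank to obtain existence.

We answer the question for $m,n\ge2$ and pointed cones of dimension at least two. Theorem 4.1 classifies the compact sets on which all continuous full rank problems are solvable. For example, all problems with invertible operators on the sphere $\mathbb S^{m-1}$ are solvable exactly when $m\notin\{2,4,8\}$.

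On the remaining sets, the answer depends on whether full rank means full *column* rank, as in [2]. If $n<m$, each of these sets carries an operator with orthonormal rows and no solution. If $n\ge m$, solutions exist until the condition number reaches a threshold governed by the nonconvexity of the set (Theorem 3.1). No monotonicity or modulus of continuity is needed. For the Lorentz cone, Theorem 4.2 locates the threshold within an additive constant independent of the set and the dimensions.

The proofs use Browder's partition of unity argument [8], a variant of Michael's iteration for paraconvex sets [9], and theorems of Adams [10] and Milnor [11].

Section 2 collects definitions and tools. Section 3 proves the existence theorems. Section 4 constructs problems without solutions and derives the thresholds. Section 5 returns to the stability of (1.1).

## 2. PRELIMINARIES

Vectors carry the Euclidean norm and matrices the operator norm. Throughout, $m,n\ge2$, the set $K\subset\mathbb R^m$ is nonempty and compact, and $C\subset\mathbb R^n$ is a closed, convex, pointed cone containing two linearly independent vectors. The parameter $u$ is suppressed until Section 5.

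The regular normal cone $\hat N$, the limiting normal cone $N$, the coderivative $D^*$, and the exact Lipschitzian bound $\operatorname{lip}$ are those of [2, 12]. A mapping is *regular* at a point of its graph if the two normal cones to the graph agree there. The Brouwer degree is denoted by $\deg$.

For a unit vector $e$ and $0<\theta<\pi/2$, put
$$\Gamma(e,\theta):=\{z\mid\langle e,z\rangle>\|z\|\cos\theta\}.$$
This cone is open and convex and does not contain $0$. Since $C$ is pointed, we can fix a unit vector $\xi$ and $\theta_+\in(0,\pi/2)$ with $C\subset\operatorname{cl}\Gamma(\xi,\theta_+)$. We also fix a unit vector $c\in C$. If $C$ is solid, we choose $c$ and $\theta_-\in(0,\pi/2)$ so that $\Gamma(c,\theta_-)\subset C$. For the Lorentz cone one may take $\theta_\pm=\pi/4$. For $\mathbb R^n_+$ one may take $\tan\theta_+=\cot\theta_-=\sqrt{n-1}$.

A matrix $A\in\mathscr L(\mathbb R^m,\mathbb R^n)$ has *full rank* if its rank is $\min\{m,n\}$. In that case $\operatorname{cond}A$ is the ratio of its largest to its smallest nonzero singular value. A *full rank operator on $K$* is a continuous mapping $F:K\to\mathscr L(\mathbb R^m,\mathbb R^n)$ whose values have full rank. We put $\operatorname{cond}F:=\max_{y\in K}\operatorname{cond}F(y)$.

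**Definition 2.1.** A point $y\in K$ is a *solution* for $F$ if $F(y)(y-x)\notin C\setminus\{0\}$ for all $x\in K$. It is a *proper solution* if, for some $\theta\in(\theta_+,\pi/2)$,
$$F(y)(y-x)\notin\Gamma(\xi,\theta)\quad\text{for all }x\in K.\tag{2.1}$$
The *solvability threshold* of $K$ is
$$\kappa(K):=\inf\{\operatorname{cond}F\mid F\text{ is a full rank operator on }K\text{ without solutions}\},$$
where $\inf\emptyset=\infty$.

Proper solutions are solutions. They are proper in the sense of Henig [13].

**Definition 2.2.** The *modulus of nonconvexity* $\gamma(K)$ is the least $\gamma\ge0$ such that
$$d(p,K)\le\gamma\sum_i\lambda_i\|x_i-p\|$$
for every finite convex combination $p=\sum_i\lambda_ix_i$ of points of $K$.

This modulus lies in $[0,1]$, is invariant under similarities, and vanishes exactly on convex sets. Michael's paraconvexity [9] is defined similarly, with the radius of a ball containing the $x_i$ in place of their mean deviation.

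The modulus can be estimated through normal cones. Let $\beta(K)$ be the least $\beta\ge0$ such that
$$\langle y^*,x-y\rangle\le\beta\|y^*\|\|x-y\|\quad\text{for all }x,y\in K,\ y^*\in N(y,K).$$
This is a global form of the regularity inequality in [14].

**Proposition 2.1.** *One has $\gamma(K)/(1+\gamma(K))\le\beta(K)\le2\gamma(K)$.*

*Proof.* Let $p=\sum\lambda_ix_i\notin K$ be a convex combination of points of $K$, and let $y\in K$ be nearest to $p$. Put $d=\|p-y\|$ and $s=\sum\lambda_i\|x_i-p\|$. Since $p-y\in N(y,K)$,
$$d^2=\sum\lambda_i\langle p-y,x_i-y\rangle\le\beta(K)\,d\,(s+d).$$
Taking the supremum of $d/s$ gives the first inequality.

Next let $x,y\in K$, and let $y^*\in\hat N(y,K)$ be a unit vector. For $0<t<1$ there is $y_t\in K$ within distance $2\gamma(K)t\|x-y\|$ of $y+t(x-y)$. Since $\langle y^*,y_t-y\rangle\le o(t)$, we obtain $\langle y^*,x-y\rangle\le2\gamma(K)\|x-y\|$. This inequality passes to limiting normals. □

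Write $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$. The *Radon–Hurwitz number* is $\rho(m):=8a+2^b$. For $m\ge2$ one has $\rho(m)\le m$, with equality exactly when $m\in\{2,4,8\}$.

**Definition 2.3.** Let $\operatorname{fill}K$ be the union of $K$ and the bounded components of $\mathbb R^m\setminus K$. Put
$$K^\sharp:=\begin{cases}\operatorname{fill}K,&\text{if }\rho(m)<n\le m,\\ K,&\text{otherwise.}\end{cases}$$

The set $\operatorname{fill}K$ is compact, lies in $\operatorname{conv}K$, and has its boundary in $K$. It is convex if and only if $\operatorname{bd}\operatorname{conv}K\subset K$. Moreover, for $y\in K$,
$$\big[F(y)(y-x)\in C\setminus\{0\}\text{ for some }x\in\operatorname{fill}K\big]\ \Longrightarrow\ y\text{ is not a solution}.\tag{2.2}$$
Indeed, $x$ may be replaced by the last point of $\operatorname{fill}K$ on the ray from $y$ through $x$, and that point belongs to $K$.

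For $n\le m$, let $\operatorname{St}(m,n)$ be the manifold of orthonormal $n$-frames in $\mathbb R^m$. The projection $\pi:\operatorname{St}(m,n)\to\mathbb S^{m-1}$ onto the first vector is a fiber bundle. Hence a continuous map from a compact metric space to $\mathbb S^{m-1}$ lifts through $\pi$ whenever a map homotopic to it does.

**Proposition 2.2.**

(i) (Hurwitz, Radon, Adams [10]) *The projection $\pi$ has a continuous section if and only if $n\le\rho(m)$.*

(ii) (Milnor [11]) *If $m\notin\{1,2,4,8\}$, then the Stiefel–Whitney class $w_m$ of every real vector bundle over $\mathbb S^m$ vanishes.*

For a bundle of rank $m$ over $\mathbb S^m$, the class $w_m$ is the Euler class modulo two, so it counts the zeros of a section, with their indices, modulo two [15].

**Proposition 2.3** ([12, Theorem 4.10]). *Let $S:\mathbb R^l\rightrightarrows\mathbb R^m$ have locally closed graph at $(\hat u,\hat y)\in\operatorname{gph}S$. Then $S$ has the Aubin property there if and only if $D^*S(\hat u,\hat y)(0)=\{0\}$. In that case*
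$$\operatorname{lip}S(\hat u,\hat y)=\sup\{\|u^*\|\mid u^*\in D^*S(\hat u,\hat y)(y^*),\ \|y^*\|\le1\}.$$

## 3. EXISTENCE OF SOLUTIONS

We need three lemmas. The first adapts Michael's iteration [9].

**Lemma 3.1.** *Let $X\subset\mathbb R^m$ be nonempty and compact with $\gamma:=\gamma(X)<1$, and let $L>1/(1-\gamma)$. There is a continuous $r:\mathbb R^m\to X$ with $\|r(p)-p\|\le L\,d(p,X)$ for all $p$.*

*Proof.* Choose $a>1$ with $a\gamma<1$ and $a/(1-a\gamma)\le L$. The open sets $\{p\mid\|x-p\|<a\,d(p,X)\}$, $x\in X$, cover $\mathbb R^m\setminus X$. Let $(\lambda_x)$ be a subordinate locally finite partition of unity. Put $T(p)=\sum_x\lambda_x(p)x$ outside $X$ and $T(p)=p$ on $X$. Then $\|T(p)-p\|\le a\,d(p,X)$, so $T$ is continuous on $\mathbb R^m$.

The barycenter minimizes the mean squared distance. Hence, for $p\notin X$,
$$d(T(p),X)\le\gamma\Big(\sum_x\lambda_x(p)\|x-T(p)\|^2\Big)^{1/2}\le\gamma\Big(\sum_x\lambda_x(p)\|x-p\|^2\Big)^{1/2}\le a\gamma\,d(p,X).$$
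It follows that $\|T^{j+1}(p)-T^j(p)\|\le a(a\gamma)^jd(p,X)$. The iterates $T^j$ therefore converge locally uniformly to a map $r$ with the stated properties. □

The second lemma is a form of Wielandt's inequality [16].

**Lemma 3.2.** *Let $A$ have full column rank, let $0<\theta<\pi/2$, and let $\phi\in(0,\pi/2)$ satisfy $\tan\phi\ge\operatorname{cond}A\cdot\tan\theta$. Then $D:=\{v\mid Av\in\Gamma(\xi,\theta)\}$ is contained in $\Gamma(e,\phi)$ for some unit vector $e$.*

*Proof.* We may assume $D\ne\emptyset$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme singular values of $A$. The quadratic form
$$q(v):=\|Av\|^2-\langle\xi,Av\rangle^2/\cos^2\theta$$
is negative on $D$. Its least eigenvalue is at least $-\sigma_{\max}^2\tan^2\theta$. On the hyperplane $\langle\xi,Av\rangle=0$ we have $q(v)\ge\sigma_{\min}^2\|v\|^2$. By the Courant–Fischer theorem, all other eigenvalues are at least $\sigma_{\min}^2$.

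Let $e$ be a unit eigenvector for the least eigenvalue. Write $v\in D$ as $\alpha e+w$ with $w\perp e$. Then $q(v)<0$ gives $\|w\|<|\alpha|\tan\phi$. In particular, $\alpha$ does not vanish on the convex set $D$. After changing the sign of $e$ if necessary, $\alpha>0$ on $D$. □

The third lemma explains why holes do not matter for square operators in most dimensions.

**Lemma 3.3.** *Let $n=m\notin\{2,4,8\}$, let $O\subset\mathbb R^m$ be bounded and open, and let $h:\mathbb R^m\to\mathbb R^m$ be continuous. Let $A$ be a continuous field of invertible matrices on $\operatorname{bd}O$ such that $A(y)h(y)\in\Gamma:=\Gamma(\xi,\theta)$ for all $y\in\operatorname{bd}O$. Then $\deg(h,O,0)$ is even.*

*Proof.* Extend $A$ continuously to a bounded open neighborhood $W$ of $\operatorname{bd}O$ on which $A$ is still invertible and $Ah\in\Gamma$. The open sets
$$U_1:=O\cup W,\qquad U_2:=(\mathbb S^m\setminus\operatorname{cl}O)\cup W$$
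cover $\mathbb S^m=\mathbb R^m\cup\{\infty\}$ and intersect in $W$. Glue $U_1\times\mathbb R^m$ to $U_2\times\mathbb R^m$ by $(y,v)\sim(y,A(y)v)$ for $y\in W$. This defines a vector bundle of rank $m$ over $\mathbb S^m$.

Combine the section $h$ over $U_1$ and the constant section $\xi$ over $U_2$ by a subordinate partition of unity $\chi_1,\chi_2$. In the second trivialization, the resulting section equals $\chi_1Ah+\chi_2\xi\in\Gamma$ on $W$ and $\xi$ on $U_2\setminus W$. Thus all its zeros lie in $O\setminus W$.

Let $\tilde h$ represent this section in the first trivialization. By Proposition 2.2(ii), $\deg(\tilde h,O,0)$ is even. On $\operatorname{bd}O$, both $Ah$ and $A\tilde h$ lie in the convex set $\Gamma$. The linear homotopy from $h$ to $\tilde h$ therefore has no zero on $\operatorname{bd}O$, and the two degrees agree. □

**Theorem 3.1.** *Let $n\ge m$, let $F$ be a full rank operator on $K$, and let $X$ be either $K$ or $K^\sharp$. If*
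$$\gamma(X)\,(3+\operatorname{cond}F\cdot\tan\theta_+)<1,\tag{3.1}$$
*then $F$ has a proper solution on $K$.*

*Proof.* Write $\gamma=\gamma(X)$. Choose $\theta\in(\theta_+,\pi/2)$ so that $t:=\operatorname{cond}F\cdot\tan\theta$ satisfies $\gamma(3+t)<1$. Then $\gamma(2+t)<1-\gamma$, so there is $L>1/(1-\gamma)$ with $L\gamma(2+t)<1$. Let $r$ be given by Lemma 3.1.

Suppose that no point of $K$ satisfies (2.1). The relatively open sets $\{y\in K\mid F(y)(y-x)\in\Gamma(\xi,\theta)\}$, $x\in K$, then cover $K$. Take a finite subcover, indexed by $x_1,\dots,x_N$, and a subordinate partition of unity $(\lambda_i)$. The continuous map $b(y):=\sum\lambda_i(y)x_i$ satisfies
$$b(y)\in\operatorname{conv}K,\qquad F(y)(y-b(y))\in\Gamma(\xi,\theta)\qquad(y\in K).\tag{3.2}$$
In particular, $b(y)\ne y$.

Fix $y\in K$. By Lemma 3.2, the vectors $y-x_i$ with $\lambda_i(y)>0$ lie in one cone $\Gamma(e,\phi)$ with $\tan\phi=t$. Taking inner products with $e$ gives
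$$\sum\lambda_i(y)\|y-x_i\|\le\frac{\|y-b(y)\|}{\cos\phi}\le(1+t)\|y-b(y)\|.$$
Consequently,
$$\|r(b(y))-b(y)\|\le L\gamma\sum\lambda_i(y)\|x_i-b(y)\|\le L\gamma(2+t)\|y-b(y)\|<\|y-b(y)\|.\tag{3.3}$$

Extend $b$ continuously to $\mathbb R^m$. Since $r\circ b$ takes values in the compact set $X$, the map $I-r\circ b$ has degree one on a large ball, and all its zeros lie in $X$. By (3.3), none lies in $K$. Thus $O:=X\setminus K$ is nonempty. This forces $X=\operatorname{fill}K$ and $n=m\notin\{2,4,8\}$.

The set $O$ is bounded and open, and $\operatorname{bd}O\subset K$. By (3.3) and excision,
$$\deg(I-b,O,0)=\deg(I-r\circ b,O,0)=1.$$
In view of (3.2), this contradicts Lemma 3.3 with $h=I-b$ and $A=F$. □

**Remark 3.1.** By Proposition 2.1, condition (3.1) holds if $\beta(X)(4+\operatorname{cond}F\cdot\tan\theta_+)<1$.

It also holds for small Lipschitz deformations of convex sets. Let $K=\{q+\varphi(q)\mid q\in Q\}$, where $Q$ is compact and convex and $\varphi$ has Lipschitz constant $\eta<1/2$. For a convex combination $p=\sum\lambda_ix_i$ with $x_i=q_i+\varphi(q_i)$, put $\bar q=\sum\lambda_iq_i$ and $s=\sum\lambda_i\|q_i-\bar q\|$. Then
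$$\|p-\bar q-\varphi(\bar q)\|\le\eta s,\qquad\sum\lambda_i\|x_i-p\|\ge(1-2\eta)s.$$
Hence $\gamma(K)\le\eta/(1-2\eta)$, and $\eta(5+\operatorname{cond}F\cdot\tan\theta_+)<1$ suffices.

The next theorem allows $n<m$.

**Theorem 3.2.** *If $K^\sharp$ is convex, then every full rank operator on $K$ has a proper solution.*

*Proof.* Suppose that $F$ has none, and fix $\theta\in(\theta_+,\pi/2)$. The construction of a continuous $b$ satisfying (3.2) did not use $n\ge m$, so it applies here. If $K$ is convex, then $b$ contradicts Brouwer's theorem.

Otherwise $\rho(m)<n\le m$ and $K^\sharp=\operatorname{conv}K$. The open set $K^\sharp\setminus K$ contains a point $p$, and $\Sigma:=\operatorname{bd}\operatorname{conv}K\subset K$. Consider the three maps
$$y\mapsto y-p,\qquad y\mapsto y-b(y),\qquad y\mapsto F(y)^T\xi$$
from $\Sigma$ to $\mathbb R^m\setminus\{0\}$. The first two are linearly homotopic because $sp+(1-s)b(y)$ is interior to $\operatorname{conv}K$ for $0<s\le1$. The last two are linearly homotopic because their inner product is positive by (3.2).

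Complete $\xi$ to a basis $\xi,\xi_2,\dots,\xi_n$ of $\mathbb R^n$. Since $F(y)^T$ is injective, Gram–Schmidt orthonormalization of the images of this basis lifts $F(y)^T\xi/\|F(y)^T\xi\|$ through $\pi$. Hence the homeomorphism $y\mapsto(y-p)/\|y-p\|$ of $\Sigma$ onto $\mathbb S^{m-1}$ also lifts. This gives a section of $\pi$, contrary to Proposition 2.2(i). □

## 4. PROBLEMS WITHOUT SOLUTIONS AND THE SOLVABILITY THRESHOLD

To show that the preceding results are sharp, we first complete a radial field to a full rank operator.

**Lemma 4.1.** *Let $p\notin K^\sharp$ and $e(y):=(y-p)/\|y-p\|$. There is a full rank operator $E$ on $K$, all of whose nonzero singular values equal one, such that $E(y)e(y)=c$ and $E(y)^Tc=e(y)$ for all $y\in K$.*

*Proof.* If $n>m$, take a linear isometry $J:\mathbb R^m\to c^\perp$ and put $E=ce^T+J(I-ee^T)$.

Let $n\le m$. We claim that $e$ lifts through $\pi$. For $n\le\rho(m)$ this follows from Proposition 2.2(i). For $n>\rho(m)$, the point $p$ lies in the unbounded component of $\mathbb R^m\setminus K$. Moving $p$ within this component to a point outside $\operatorname{conv}K$ deforms $e$ to a map into an open hemisphere. Thus $e$ is homotopic to a constant and lifts.

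Let $(e_1=e,e_2,\dots,e_n)$ be a lift, and let $(c_1=c,c_2,\dots,c_n)$ be an orthonormal basis of $\mathbb R^n$. Put $E=\sum_jc_je_j^T$. □

**Theorem 4.1.** *The following statements are equivalent:*

(a) *every full rank operator on $K$ has a solution;*

(b) *every full rank operator on $K$ has a proper solution;*

(c) *$K$ is convex, or $\rho(m)<n\le m$ and $\operatorname{bd}\operatorname{conv}K\subset K$.*

*If $n<m$ and these statements fail, then some operator with orthonormal rows has no solution, so $\kappa(K)=1$.*

*Proof.* Statement (c) says that $K^\sharp$ is convex. Theorem 3.2 gives (c)⇒(b), and (b)⇒(a) is clear. Suppose that $K^\sharp$ is not convex. We construct a full rank operator without solutions, with orthonormal rows if $n<m$.

*Case 1: $\operatorname{fill}K$ is convex.* Then $K^\sharp=K$, and there is $p\in\operatorname{fill}K\setminus K$. The operator of Lemma 4.1 satisfies $E(y)(y-p)=\|y-p\|c$. It has no solution by (2.2).

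*Case 2: $\operatorname{fill}K$ is not convex.* There is $q\in\operatorname{bd}\operatorname{conv}K\setminus K$. Let $H$ be a supporting hyperplane of $\operatorname{conv}K$ at $q$. Since $q\in\operatorname{conv}(K\cap H)$, the compact set $K\cap H$ is not convex. It therefore contains two distinct points whose open segment misses $K$.

After a translation and a dilation, these points are $\pm w$ with $\|w\|=1$. There is a unit vector $\nu\perp w$ with $\langle\nu,y\rangle\ge0$ on $K$. Write $y\in K$ as $y=sw+z$ with $z\perp w$. Then $\langle\nu,z\rangle\ge0$, and $z\ne0$ whenever $|s|<1$. Put
$$\sigma(s):=\begin{cases}3s,&|s|\le1/2,\\ s+\operatorname{sign}s,&|s|\ge1/2.\end{cases}$$
Let $f_1(y)$ and $f_2(y)$ be the normalizations of the nonzero vectors
$$z+\max\{|s|-\tfrac12,0\}\,\nu\qquad\text{and}\qquad z+\sigma(s)w,$$
respectively. They are continuous on $K$ and satisfy $\langle\nu,f_1\rangle\ge0$ and $\langle f_1,f_2\rangle\ge0$.

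For unit vectors $a,a'$ with $a'\ne-a$, the matrix
$$Q(a,a'):=I+2a'a^T-\frac{(a+a')(a+a')^T}{1+\langle a,a'\rangle}$$
is the rotation that takes $a$ to $a'$ and fixes $\{a,a'\}^\perp$. Thus $P:=Q(f_1,f_2)Q(\nu,f_1)$ is a continuous field of orthogonal matrices with $P\nu=f_2$.

Let $x(y)=-w$ for $s\ge0$ and $x(y)=w$ for $s<0$, and put $v=y-x(y)$. If $|s|\ge1/2$, then $v$ is a positive multiple of $f_2$. If $|s|\le1/2$, then $P$ maps $\operatorname{span}\{\nu,w\}$ onto $\operatorname{span}\{z,w\}$, which contains $v$, and
$$\langle f_2,v\rangle=\frac{\|z\|^2+3|s|(|s|+1)}{\|z+3sw\|}\ge\|z+3sw\|\ge\|z\|.$$
By compactness, $\|z\|$ is bounded away from zero on this part of $K$. Hence there is $M>0$ such that, for every $y\in K$,
$$P(y)^T(y-x(y))=\alpha(\nu+\tau w)\quad\text{with some }\alpha>0\text{ and }|\tau|\le M.$$

If $n<m$, choose $B\in\mathscr L(\mathbb R^m,\mathbb R^n)$ with orthonormal rows, $B\nu=c$ and $Bw=0$. If $n\ge m$, choose an injective $B$ that sends $\nu\pm Mw$ to two linearly independent vectors of $C$. In both cases $B(\nu+\tau w)\in C\setminus\{0\}$ for $|\tau|\le M$. So $F:=BP^T$ has no solution. □

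We now come to the main estimate.

**Theorem 4.2.** *Let $n\ge m$, let $C$ be solid, and let $K^\sharp$ be nonconvex. Then*
$$\Big(\frac1{\gamma(K^\sharp)}-3\Big)\cot\theta_+\le\kappa(K)\le\max\Big\{1,\frac{\cot\theta_-}{\gamma(K^\sharp)}\Big\}.$$
*In particular, for the Lorentz cone,*
$$\frac1{\gamma(K^\sharp)}-3\le\kappa(K)\le\frac1{\gamma(K^\sharp)}.$$

*Proof.* The lower bound follows from Theorem 3.1. For the upper bound, let $0<t<\gamma(K^\sharp)$. There is a convex combination $p=\sum\lambda_ix_i$ of points of $K^\sharp$ with
$$d(p,K^\sharp)>t\sum\lambda_i\|x_i-p\|.$$
Take $e$ and $E$ from Lemma 4.1. Put $k:=\max\{1,t^{-1}\cot\theta_-\}$ and
$$F(y):=E(y)\big(I+(k-1)e(y)e(y)^T\big).\tag{4.1}$$
Since $E(y)$ is an isometry, $\operatorname{cond}F=k$.

Fix $y\in K$ and write $y-x_i=\alpha_ie(y)+w_i$ with $w_i\perp e(y)$. Then $\|w_i\|\le\|x_i-p\|$ and $\sum\lambda_i\alpha_i=\|y-p\|\ge d(p,K^\sharp)$. Hence $\alpha_i>t\|w_i\|$ for some $i$. For this index,
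$$F(y)(y-x_i)=k\alpha_ic+E(y)w_i,\qquad E(y)w_i\perp c,\qquad\|E(y)w_i\|<k\alpha_i\tan\theta_-.$$
Thus $F(y)(y-x_i)\in\Gamma(c,\theta_-)\subset C\setminus\{0\}$. By (2.2), $y$ is not a solution. So $\kappa(K)\le k$, and we let $t\uparrow\gamma(K^\sharp)$. □

For solid cones, smoothness and strong monotonicity do not enlarge the class of sets in Theorem 4.1.

**Corollary 4.1.** *Let $C$ be solid and let $K^\sharp$ be nonconvex. There is a $C^\infty$ mapping $F:\mathbb R^m\to\mathscr L(\mathbb R^m,\mathbb R^n)$ that has full rank on $K$, has no solution on $K$, and satisfies*
$$(F(y)-F(y'))(y-y')\in\tfrac12\|y-y'\|^2c+C\quad\text{for all }y,y'\in\mathbb R^m.$$

*Proof.* Take $p\in\operatorname{conv}K\setminus K^\sharp$ and $E$ from Lemma 4.1. Put $\Pi=I-cc^T$. The operator $c(y-p)^T+\Pi E(y)=(\|y-p\|cc^T+\Pi)E(y)$ has full rank on $K$. Approximate $\Pi E$ uniformly on $K$ by a smooth compactly supported $\Psi$ with $\Pi\Psi=\Psi$, and put
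$$F_\varepsilon(y):=c(y-p)^T+\varepsilon\Psi(y).$$
For a sufficiently close approximation, $F_1$ has full rank on $K$. So does $F_\varepsilon=(cc^T+\varepsilon\Pi)F_1$ for every $\varepsilon>0$.

Each $y\in K$ admits $x\in K$ with $\langle y-p,y-x\rangle\ge\|y-p\|^2\ge d(p,K)^2$. Since $c\in\operatorname{int}C$ and $\Psi$ is bounded and Lipschitz, $F_\varepsilon$ has the remaining two properties for small $\varepsilon$. □

In the plane the threshold can be computed exactly. For $K\subset\mathbb R^2$, let $\omega(K)$ be the supremum of all $\phi\in(0,\pi/2)$ such that each $p\notin K$ admits a unit vector $e$ with $(p+\Gamma(e,\phi))\cap K=\emptyset$. Put $\omega(K)=0$ if there is no such $\phi$. Related exterior cone conditions are studied in [17].

**Theorem 4.3.** *Let $m=n=2$, and write $C=\operatorname{cl}\Gamma(c,\theta_0)$. If $K$ is disconnected, then $\kappa(K)=1$. If $K$ is connected, then*
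$$\kappa(K)=\max\{1,\tan\omega(K)\cot\theta_0\},$$
*where $\tan(\pi/2)=\infty$.*

*Proof.* Suppose that $K$ is the disjoint union of nonempty compact sets $K_1,K_2$, and choose $x_i\in K_i$. For $y\in K_i$, let $F(y)$ be the rotation taking the direction of $y-x_{3-i}$ to $c$. This operator is continuous and has no solution, so $\kappa(K)=1$.

Now let $K$ be connected. If $\omega(K)<\phi<\pi/2$, there is $p\notin K$ such that every sector $p+\Gamma(e,\phi)$ meets $K$. Since $K^\sharp=K$, we may define $F$ by (4.1) with $k=\max\{1,\tan\phi\cot\theta_0\}$. Then $F(y)$ maps $\Gamma(e(y),\phi)$ into $\Gamma(c,\theta_0)$. For each $y\in K$ there is $x\in K$ with $p-x\in\Gamma(e(y),\phi)$, and so $y-x\in\Gamma(e(y),\phi)$. Hence $F$ has no solution. Letting $\phi\downarrow\omega(K)$ proves the upper bound.

For the lower bound, suppose that $F$ has no solution and that $\operatorname{cond}F\cdot\tan\theta_0<\tan\phi$ for some $\phi\in(0,\omega(K))$. Let $f(y)$ be the unit bisector of the sector $F(y)^{-1}C$, which depends continuously on $y$. By Lemma 3.2 with $\xi=c$, this sector has half-angle less than $\phi$. Hence each $y\in K$ admits $x\in K$ with
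$$y-x\in\Gamma(f(y),\phi).\tag{4.2}$$

For $p\notin K$, the directions from $p$ to the points of $K$ form a closed arc of the unit circle, possibly a point. This arc depends continuously on $p$ in the Hausdorff metric, and its complement has length at least $2\phi$. Let $\nu(p)$ be the unique point of the circle farthest from the arc. Then $\nu$ is continuous on $\mathbb R^2\setminus K$, we have $\langle\nu(p),p\rangle>0$ for large $\|p\|$, and
$$(p+\Gamma(\nu(p),\phi))\cap K=\emptyset.\tag{4.3}$$

Extend $f$ to a continuous unit field on a bounded open neighborhood $W$ of $K$. After shrinking $W$, we have $\nu\ne-f$ on $W\setminus K$. Otherwise there would be points $p_j\notin K$ with $p_j\to y\in K$ and $\nu(p_j)=-f(p_j)$. The point $x$ in (4.2) would then violate (4.3) at $p_j$ for large $j$.

Take a continuous $\chi:\mathbb R^2\to[0,1]$ that is supported in $W$ and equals one near $K$. The field $\chi f+(1-\chi)\nu$ is continuous on $\mathbb R^2$, has no zero, and points outward on a large circle. This is impossible, since its degree on the enclosed disk is one. □

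**Example 4.1.** Let $C=\mathbb R^2_+$, and let $K$ consist of two unit segments with a common endpoint, forming an angle $2\omega\in(\pi/2,\pi)$. Then $\omega(K)=\omega$ and $\kappa(K)=\tan\omega>1$. In particular, the operator $E$ of Lemma 4.1, with $p\in\operatorname{conv}K\setminus K$, has a solution.

No weighted sum detects this solution. If $0\ne\eta\in\mathbb R^2_+$ and $\langle\eta,E(y)(x-y)\rangle\ge0$ for all $x\in K$, then the same inequality holds for $x=p$. But $E(y)(p-y)=-\|y-p\|c$ and $\langle\eta,c\rangle>0$.

## 5. CODERIVATIVE AND AUBIN PROPERTY OF THE SOLUTION MAPPING

We return to (1.1), with $F$ continuous, $K(u)$ nonempty and compact, and $n\ge m$. Throughout this section, $\hat y$ is a proper solution at the parameter $\hat u$, with angle $\theta$ in (2.1), and $A:=F(\hat u,\hat y)$ has full column rank. Such a point exists whenever $F(\hat u,\cdot)$ and $K(\hat u)$ satisfy the hypotheses of Theorem 3.1.

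We first show that $\hat y$ persists under arbitrary small Hausdorff perturbations of the set, including replacement by a finite set. The argument is of Bishop–Phelps type. Related estimates for efficient points appear in [18].

**Proposition 5.1.** *Let $\delta(u)$ be the Hausdorff distance between $K(u)$ and $K(\hat u)$. There are $\ell,\varepsilon>0$ such that $S(u)\ne\emptyset$ and $d(\hat y,S(u))\le\ell\,\delta(u)$ whenever $\|u-\hat u\|+\delta(u)<\varepsilon$.*

*Proof.* Fix $\theta_1\in(\theta_+,\theta)$ and put $D=\operatorname{cl}\Gamma(\xi,\theta_1)$. Since $A$ is injective and $C\setminus\{0\}\subset\operatorname{int}D$, compactness of the unit sphere shows that, for all $A'$ near $A$,
$$A'v\in C\ \Longrightarrow\ Av\in D.\tag{5.1}$$

Choose $y_0\in K(u)$ with $\|y_0-\hat y\|\le\delta(u)$. Let $y$ minimize $\langle\xi,A\,\cdot\rangle$ on the compact set $\{x\in K(u)\mid A(y_0-x)\in D\}$. Then $A(y-x)\notin D\setminus\{0\}$ for all $x\in K(u)$, since such an $x$ would be feasible and have a smaller value.

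Choose $x'\in K(\hat u)$ with $\|x'-y\|\le\delta(u)$. Put $z=A(y_0-y)\in D$. The open ball around $z$ of radius $\|z\|\sin(\theta-\theta_1)$ lies in $\Gamma(\xi,\theta)$, whereas $A(\hat y-x')$ does not. Therefore $\|z\|\sin(\theta-\theta_1)\le2\|A\|\delta(u)$, and
$$\|y-\hat y\|\le\Big(1+\frac{2\operatorname{cond}A}{\sin(\theta-\theta_1)}\Big)\delta(u).$$
For small $\varepsilon$, (5.1) applies to $A'=F(u,y)$ and shows that $y\in S(u)$. □

For square operators and smooth constraints, we obtain regularity, the coderivative, and the exact Lipschitzian bound. The operator is only assumed continuous. The point $\hat y$ is not isolated in $K(\hat u)$ here, so [2, Theorem 4.3] does not apply.

**Theorem 5.1.** *Let $n=m$ and $K(u)=\{y\mid g(u,y)\le0\}$, where $g:\mathbb R^l\times\mathbb R^m\to\mathbb R$ is continuously differentiable. Suppose that the sets $K(u)$ are uniformly bounded for $u$ near $\hat u$, and that $\nabla_yg(\hat u,y)\ne0$ whenever $g(\hat u,y)=0$. Then $\operatorname{gph}S$ coincides with $\{g=0\}$ near $(\hat u,\hat y)$. The mapping $S$ is regular and has the Aubin property there, and*
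$$D^*S(\hat u,\hat y)(y^*)=\{\lambda\nabla_ug(\hat u,\hat y)\mid\lambda\in\mathbb R,\ \lambda\nabla_yg(\hat u,\hat y)=-y^*\},$$
$$\operatorname{lip}S(\hat u,\hat y)=\frac{\|\nabla_ug(\hat u,\hat y)\|}{\|\nabla_yg(\hat u,\hat y)\|}.$$

*Proof.* The cone $D:=A^{-1}\Gamma(\xi,\theta)$ is nonempty and open. By (2.1), $g(\hat u,\hat y-v)>0$ for all $v\in D$. Hence $g(\hat u,\hat y)=0$ and $\langle\nabla_yg(\hat u,\hat y),v\rangle\le0$ on $D$. Since $D$ is open and the gradient is nonzero,
$$\langle\nabla_yg(\hat u,\hat y),v\rangle<0\quad\text{for all }v\in D.\tag{5.2}$$

Near $(\hat u,\hat y)$ the matrix $F(u,y)$ is invertible. A point with $g(u,y)<0$ is interior to $K(u)$ and is therefore not a solution.

Conversely, suppose that $(u_j,y_j)\to(\hat u,\hat y)$, $g(u_j,y_j)=0$, and $y_j\notin S(u_j)$. Choose $x_j\in K(u_j)$ with $F(u_j,y_j)(y_j-x_j)\in C\setminus\{0\}$. Along a subsequence,
$$x_j\to x\in K(\hat u),\qquad\frac{y_j-x_j}{\|y_j-x_j\|}\to v.$$
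Then $Av\in C\setminus\{0\}$, so $v\in D$. If $x\ne\hat y$, this contradicts (2.1). If $x=\hat y$, the inequality $g(u_j,y_j)-g(u_j,x_j)\ge0$ and the mean value theorem give $\langle\nabla_yg(\hat u,\hat y),v\rangle\ge0$, contrary to (5.2).

Thus $\operatorname{gph}S$ is locally the $C^1$ hypersurface $\{g=0\}$. Its regular and limiting normal cones at $(\hat u,\hat y)$ both equal $\mathbb R\nabla g(\hat u,\hat y)$. This gives regularity and the coderivative formula. The remaining assertions follow from Proposition 2.3. □

## REFERENCES

[1] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, in: R.W. Cottle, F. Giannessi, J.L. Lions (Eds.), Variational Inequalities and Complementarity Problems, pp. 151-186, Wiley, New York, 1980.

[2] X. Xue, C. Liao, M. Li, C. Lu, Coderivatives and Aubin properties of solution mappings for parametric vector variational inequality problems, J. Nonlinear Var. Anal. 6 (2022), 125-137.

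[3] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271-310.

[4] Y.P. Fang, N.J. Huang, Strong vector variational inequalities in Banach spaces, Appl. Math. Lett. 19 (2006), 362-368.

[5] G.Y. Chen, Existence of solutions for a vector variational inequality: an extension of the Hartmann-Stampacchia theorem, J. Optim. Theory Appl. 74 (1992), 445-456.

[6] A.H. Siddiqi, Q.H. Ansari, A. Khaliq, On vector variational inequalities, J. Optim. Theory Appl. 84 (1995), 171-180.

[7] A. Latif, H. Ben-El-Mechaiekh, Topological fixed point theory and applications to variational inequalities, Fixed Point Theory Appl. 2015 (2015), 85.

[8] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968), 283-301.

[9] E. Michael, Paraconvex sets, Math. Scand. 7 (1959), 372-376.

[10] J.F. Adams, Vector fields on spheres, Ann. of Math. 75 (1962), 603-632.

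[11] J. Milnor, Some consequences of a theorem of Bott, Ann. of Math. 68 (1958), 444-449.

[12] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

[13] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387-407.

[14] H.H. Bauschke, D.R. Luke, H.M. Phan, X. Wang, Restricted normal cones and the method of alternating projections: theory, Set-Valued Var. Anal. 21 (2013), 431-473.

[15] J. Milnor, J.D. Stasheff, Characteristic Classes, Princeton University Press, Princeton, 1974.

[16] R.A. Horn, C.R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, Cambridge, 2013.

[17] A. Cholaquidis, A. Cuevas, R. Fraiman, On Poincaré cone property, Ann. Statist. 42 (2014), 255-284.

[18] E.M. Bednarczuk, Stability analysis for parametric vector optimization problems, Dissertationes Math. 442 (2007), 1-126.
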